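\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\sign}{sign}

\title{A threshold effect at H\"older exponent two thirds\\
for ground states with pair interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $N\geq 2$ identical particles move on a $d$-dimensional torus, with a
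smooth external potential and a smooth pair interaction, both of arbitrary
size. We ask what this two-particle structure implies for the positive
ground state. The answer changes at the H\"older exponent $2/3$. Every
smooth, positive, symmetric function is a limit of such ground states in
$C^{2/3}$, whereas a smooth positive limit in $C^\beta$, $\beta>2/3$, is
itself such a ground state. It follows that every Schr\"odinger operator
on the torus with a smooth symmetric $N$-particle potential is a norm
resolvent limit of operators with pair potentials. The same exponent
governs the approximation by sums of $K$ products of orbitals and geminals.
For the ground states whose logarithms lie in a given ball about the origin
of $C^\beta$, the worst-case error in the maximum norm has the exact order
$K^{-\beta/(d(N-1))}$ if $0<\beta\leq 2/3$. If $2/3<\beta<1$, it is
$O(K^{-r})$ for every $r<(\beta-2/3)/d$, where the constant, but not the
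rate, depends on $N$.
\end{abstract}


\section{Introduction}
\label{sec1}

Let $x_1,\ldots,x_N$, $N\geq2$, be the positions of identical particles on
the torus $\T^d=(\R/2\pi\Z)^d$, and let $m=dN$. We consider the operators
\begin{equation}\label{eq:H}
-\Delta+V,\qquad V(x)=\sum_i v(x_i)+\sum_{i<j}w(x_i-x_j),
\end{equation}
on $\T^m$, where $v$ and $w$ are smooth and real and $w$ is even. We call
such a $V$ a pair potential. No bounds are imposed on $v$ and $w$. The
ground state $u=\e^S$ of (\ref{eq:H}) is positive and symmetric under
permutations of the $x_i$. It depends on $m$ variables but is determined by
two functions of $d$ variables. One therefore expects it to be much simpler
than a general function of the same regularity, and in particular to be
close to a short sum of products
\begin{equation}\label{eq:prod}
\prod_i\phi_i(x_i)\,\prod_{i<j}\phi_{ij}(x_i-x_j)
\end{equation}
of orbitals and geminals, an ansatz associated with Jastrow
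\cite{Jastrow}. We show that this expectation is correct above the H\"older
exponent $2/3$ and fails completely at and below it.

Every smooth, positive, symmetric function is a limit in $C^{2/3}$ of ground
states of operators (\ref{eq:H}); this is Theorem~\ref{thm:dense}. As a
consequence, pair potentials imitate every smooth symmetric $N$-particle
potential in the norm resolvent sense. For $d\geq2$, moreover, every real
antisymmetric function in $L_2$ is an $L_2$-limit of fermionic ground
states. In $C^\beta$, $2/3<\beta<1$, the opposite happens. A smooth positive
limit of ground states is then again a ground state of an operator
(\ref{eq:H}). A bound for $S$ in $C^\beta$ alone implies that $u$ is a
product (\ref{eq:prod}) times a factor that is bounded in $C^{2\beta}$.
These are Theorems~\ref{thm:factor} and~\ref{thm:closed}. To see what this
means for approximation, consider all ground states with $\|S\|_\beta\leq M$,
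and let $e_K(\beta,M)$ be the worst-case error, in the maximum norm, of
their best approximation by sums of $K$ products (\ref{eq:prod}). In
section~\ref{sec5} we prove
\begin{align}
c\,K^{-\beta/(m-d)}\leq e_K(\beta,M)&\leq C\,K^{-\beta/(m-d)},
&& 0<\beta\leq 2/3,\label{eq:slow}\\
e_K(\beta,M)&\leq C\,K^{-r},
&& 2/3<\beta<1,\quad r<\frac{\beta-2/3}{d}.\label{eq:fast}
\end{align}
The rate (\ref{eq:slow}) is attained for arbitrary functions in $C^\beta$,
and with orbitals alone. Neither the structure of the equation nor the
geminals improve it. The rate (\ref{eq:fast}) does not depend on the number
of particles.

The question comes from the work of Yserentant \cite{Y20,Y22,Y24}. He writes
the products (\ref{eq:prod}) as traces $F(Tx)$ of separable functions of
$n=dN(N+1)/2$ variables, where the matrix $T$ maps $x$ to the list of the
$x_i$ and the $x_i-x_j$. With the Schr\"odinger equation in view, he asks to
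what extent the solutions of $-\Delta u+\mu u=f$ inherit this form from $f$.
His answer rests on the inequality
\begin{equation}\label{eq:conc}
|T^t\omega|\geq\delta\,\|T^t\|\,|\omega|
\end{equation}
for the frequencies $\omega\in\R^n$. By \cite{Y22}, it fails only for a
fraction of the directions that is exponentially small in $m$, provided
$\delta$ is a sufficiently small multiple of $\sqrt{m/n}$. Our threshold is
produced by these exceptional directions. If $\omega$ involves only two of
the variables $x_i$ and $x_i-x_j$, then $|T^t\omega|$ is always comparable
to $|\omega|$. With three of them, $\omega$ can lie in the kernel of $T^t$,
because
\begin{equation}\label{eq:triangle}
\xi\cdot x_1-\xi\cdot x_2-\xi\cdot(x_1-x_2)=0.
\end{equation}
Three such waves in $S$, of frequency $\lambda$ and amplitude
$\lambda^{-\beta}$, leave behind a slowly varying potential of size
$\lambda^{2-3\beta}$ that need not be a pair potential.

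For Coulomb potentials much is known. Their eigenfunctions split into an
explicit factor and a smoother remainder \cite{FHHS,Ehrlacher,MingYu}. The
mixed regularity of electronic wave functions gives convergence rates that
do not deteriorate with $N$ \cite{Y10}, and expansions into anisotropic
Gauss functions are analyzed in \cite{SY}. Theorem~\ref{thm:factor} and
(\ref{eq:fast}) are statements of this kind, but they use nothing about the
potential except its form. In the other direction, Garrigue \cite{Garrigue}
has shown that ground states do not feel local oscillations of the external
potential that remain bounded in a suitable space $L_p$. Oscillations of
large amplitude do generate effective potentials, a classical fact of
homogenization theory \cite{BLP,DVW} whose two-scale expansions we use.
Effective many-particle forces are also familiar from optical lattices
\cite{PerlinRey}. The closest counterpart of our operator result is the
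simulation of arbitrary spin systems by two-spin interactions through
perturbation gadgets \cite{KKR,CMP}. These add auxiliary spins, whereas here
the particles and the Hilbert space remain the same. We know of no earlier
density theorem for the ground states of (\ref{eq:H}).

A change from flexibility to rigidity at a H\"older exponent is known from
isometric embeddings and from the Euler equations \cite{DS}, and the
successive addition of ever faster oscillations goes back to Nash
\cite{Nash}. The exponential change of the unknown is used in a similar way
for singular stochastic equations \cite{HL}, where the number $2/3$ marks
the limit of first-order expansions \cite{GIP}.

Some limitations should be stated. The potentials that we construct are
large and oscillate rapidly, and we do not estimate their size. The results
above the threshold concern positive ground states on the torus, not
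fermionic ones. The constants depend on $N$, and the rate (\ref{eq:fast})
is not claimed to be optimal.


\section{Reformulation for the logarithm and a stability property}
\label{sec2}

Functions are real valued unless stated otherwise, and smooth means
infinitely differentiable. The components of $x_i$ are $x_i^1,\ldots,x_i^d$,
and $|\cdot|$ is the euclidean norm. For $0<\beta<1$, let $[G]_\beta$ be the
supremum of the quotients $|G(x)-G(y)|/\dist(x,y)^\beta$ on $\T^m$, and let
$\|G\|_\beta=\|G\|_\infty+[G]_\beta$. We shall repeatedly use the inequality
\begin{equation}\label{eq:interp}
[G]_\beta\leq 2\,\|G\|_\infty^{1-\beta}\,\|\nabla G\|_\infty^{\beta}.
\end{equation}
The letters $C$ and $c$ and the sign $\lesssim$ stand for positive constants
that may depend on $N$, $d$, and the exponents involved.

For every smooth $W$ on $\T^m$, the lowest eigenvalue of $-\Delta+W$ is
simple and has a smooth positive eigenfunction. By orthogonality, no other
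eigenvalue has a nonnegative eigenfunction. We denote by $\Sigma(W)$ the
logarithm of this ground state, normalized to have mean value zero. With
\begin{equation}\label{eq:R}
\cR(S)=\Delta S+|\nabla S|^2,
\end{equation}
one has the identity
\begin{equation}\label{eq:gs}
\big(-\Delta+\cR(S)\big)(\e^S\phi)=-\e^{-S}\Div\big(\e^{2S}\nabla\phi\big).
\end{equation}
Hence $\e^S$ is a ground state of $-\Delta+W$ if and only if $W-\cR(S)$ is
constant. Constants are pair potentials. The logarithms of the positive
ground states of the operators (\ref{eq:H}) therefore form the set
\begin{equation}\label{eq:S}
\cS=\big\{S\in C^\infty(\T^m)\,\big|\,\cR(S)\text{ is a pair potential}\big\}.
\end{equation}
Convergence $S_k\to S$ in $C^\beta$ is equivalent to convergence
$\e^{S_k}\to\e^S$ in this space, so that we can work with logarithms
throughout.

The following lemma says that a potential $\cR(G)$, however large, has
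little effect if $G$ is small. Weak convergence always means convergence of
the integrals against integrable functions.

\begin{lemma}\label{lem:stab}
Let $G_k$, $W_k$, and $W$ be smooth. Let the $G_k$ be bounded in $C^{2/3}$
and tend uniformly to zero, and let the functions $W_k-\cR(G_k)$ be
uniformly bounded and tend weakly to $W$. Then, for every smooth $U$,
\begin{equation}\label{eq:stab}
\Sigma(U+W_k)-G_k\;\to\;\Sigma(U+W)\quad\text{in }C^1(\T^m).
\end{equation}
\end{lemma}

\begin{proof}
Write the ground state of $-\Delta+U+W_k$, with eigenvalue $E_k$, as
$\e^{G_k}\phi_k$, where $\phi_k>0$ has maximum one. With $a_k=\e^{2G_k}$ and
$Q_k=U+W_k-\cR(G_k)$, the identity (\ref{eq:gs}) gives
\[
-\Div(a_k\nabla\phi_k)=a_k(E_k-Q_k)\phi_k.
\]
Integration over the torus shows $|E_k|\leq\|Q_k\|_\infty$. The right-hand
sides are thus uniformly bounded. The $a_k$ are bounded in $C^{2/3}$ and
bounded away from zero. By the Schauder estimate for equations in divergence
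form \cite[Theorem~8.32]{GT}, the $\phi_k$ are therefore bounded in
$C^{1,2/3}$. Every subsequence has a further subsequence along which
$E_k\to E$ and $\phi_k\to\phi$ in $C^1$, where $\phi\geq0$ has maximum one.
Since $a_k\to1$ uniformly and $Q_k\to U+W$ weakly, $\phi$ is a weak solution
of $-\Delta\phi+(U+W)\phi=E\phi$. It is thus the ground state. In particular
it is strictly positive and independent of the subsequence. Hence
$\ln\phi_k\to\ln\phi$ in $C^1$. Subtracting the mean values, one obtains
(\ref{eq:stab}).
\end{proof}

Only very special interactions will be needed. Let $\cP$ be the space of the
pair potentials in which $v$ is an arbitrary smooth function and $w$ is a
finite linear combination of the functions
\begin{equation}\label{eq:w}
w_k(z)=\sum_{\nu=1}^d\cos(2^kz^\nu),\qquad k=1,2,\ldots.
\end{equation}
We call a smooth function $W$ \emph{attainable} if, for every smooth $U$ and
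every $\varepsilon>0$, there is a $V\in\cP$ with
\begin{equation}\label{eq:att}
\|\Sigma(U+V)-\Sigma(U+W)\|_{2/3}<\varepsilon.
\end{equation}
The functions in $\cP$ are trivially attainable. The arbitrary background
$U$ is included in the definition so that constructions can be carried out
one after the other.

\begin{lemma}\label{lem:closure}
Sums of attainable functions are attainable. A smooth function $W$ is
attainable if the assumptions of Lemma~\ref{lem:stab} hold with attainable
$W_k$ and with $\|G_k\|_{2/3}\to0$. In particular, smooth uniform limits of
attainable functions are attainable.
\end{lemma}

\begin{proof}
Let $W_1$ and $W_2$ be attainable. First replace $W_1$ by some $V_1\in\cP$
in the background $U+W_2$, and then $W_2$ by some $V_2\in\cP$ in the
background $U+V_1$, each time with error less than $\varepsilon/2$. This
gives (\ref{eq:att}) for $W_1+W_2$ and $V_1+V_2$. In the situation of the
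second assertion, $\Sigma(U+W_k)\to\Sigma(U+W)$ in $C^{2/3}$ by
(\ref{eq:stab}), and it remains to apply the definition to one of the $W_k$.
The last assertion is the case $G_k=0$.
\end{proof}


\section{The generation of arbitrary potentials by pair potentials}
\label{sec3}

We show in this section that every smooth symmetric function is attainable.
The decisive step is the first one out of the class of pair potentials. It
uses the resonance (\ref{eq:triangle}) and is the only step in which the
exponent $2/3$ matters. A rapidly oscillating external potential imprints a
ripple of local height $a(x_i)$ on the distribution of each particle, and an
interaction of the same wavelength couples these ripples. The outcome is a
multiple of
\begin{equation}\label{eq:B}
B(x)=\sum_{i<j}a(x_i)\,a(x_j).
\end{equation}

\begin{lemma}\label{lem:res}
Let $a$ be a smooth function on $\T^d$. There is a constant $c_a$ with the
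following property. For every real $t$ there are potentials $V_k\in\cP$ such
that, for every smooth $U$, the functions $Y_k=\Sigma(U+V_k)-\Sigma(U+tB)$
satisfy
\begin{equation}\label{eq:res}
\lim_{k\to\infty}\|Y_k\|_\infty=0,\qquad
\limsup_{k\to\infty}\,[Y_k]_{2/3}\leq c_a\,|t|^{1/3}.
\end{equation}
\end{lemma}

\begin{proof}
We introduce a fast variable $y\in\T^m$, denote the mean value with respect
to $y$ by $\langle\cdot\rangle$, and set $s=g+f$, where
\[
g(x,y)=\sum_i a(x_i)\cos y_i^1,\qquad
f(y)=\sum_{i<j}\sum_{\nu=1}^d\cos(y_i^\nu-y_j^\nu).
\]
The simultaneous shift of all $y_i^1$ by $\pi$ changes the sign of $g$ and
leaves $f$ unchanged. Expressions that are odd in $g$ therefore have mean
value zero. In particular,
\[
q(x)=\big\langle|\nabla_ys|^2\big\rangle=\frac12\sum_ia(x_i)^2+\text{const}
\]
belongs to $\cP$. Let $h(x,y)$ be the solution of
\[
-\Delta_yh=|\nabla_ys|^2-q,\qquad\langle h\rangle=0,
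\]
a trigonometric polynomial in $y$ with coefficients that are smooth in $x$.
Define the real number $\tau$ by $t=-2\tau^3$, let $\lambda=2^k$ and
$\eta=\tau\lambda^{-2/3}$, and put
\[
G_k(x)=\eta\,s(x,\lambda x)+\eta^2h(x,\lambda x),\qquad
V_k(x)=\Delta\big(\eta\,s(x,\lambda x)\big)+\eta^2\lambda^2q(x).
\]
The function $s(x,\lambda x)$ and its Laplacian lie in $\cP$, and so does
$V_k$. The $G_k$ tend uniformly to zero. By (\ref{eq:interp}),
$\limsup\,[G_k]_{2/3}\leq c_a|t|^{1/3}$, with a constant that depends only
on $s$.

With all functions evaluated at $(x,\lambda x)$, we have
\begin{align*}
\Delta(\eta^2h)&=\eta^2\lambda^2\Delta_yh+O(\eta^2\lambda),\\
|\nabla G_k|^2&=\eta^2\lambda^2|\nabla_ys|^2
+2\eta^3\lambda^2\,\nabla_ys\cdot\nabla_yh+O(\eta^2\lambda+\eta^4\lambda^2).
\end{align*}
Since $\eta^3\lambda^2=\tau^3$, the definition of $h$ leads to
\[
V_k-\cR(G_k)=-2\tau^3\,(\nabla_ys\cdot\nabla_yh)(x,\lambda x)
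+O(\lambda^{-1/3}).
\]
These functions are uniformly bounded. By the Riemann--Lebesgue lemma they
tend weakly to
\[
-2\tau^3\langle\nabla_ys\cdot\nabla_yh\rangle
=-2\tau^3\big\langle s\,|\nabla_ys|^2\big\rangle
=\tau^3\langle s^2\Delta_ys\rangle,
\]
where we have integrated by parts twice and used $\langle s\rangle=0$.
Because $\Delta_ys=-g-2f$,
\[
\langle s^2\Delta_ys\rangle=-\langle g^3+4g^2f+5gf^2+2f^3\rangle
=-4\langle g^2f\rangle-2\langle f^3\rangle.
\]
The mean value of $f\cos y_i^1\cos y_j^1$ is $1/4$ for $i\neq j$ and zero
for $i=j$. Hence $\langle g^2f\rangle=B/2$. The weak limit is thus $tB$ plus
a constant, which we subtract from $V_k$. Lemma~\ref{lem:stab} now shows
that $Y_k-G_k\to0$ in $C^1$, and (\ref{eq:res}) follows.
\end{proof}

For exponents below $2/3$ this would suffice. At the critical exponent we
use that (\ref{eq:res}) is small for small $t$, and that the H\"older
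seminorms of oscillations on widely separated scales do not add up.

\begin{lemma}\label{lem:B}
All real multiples of the function {\rm(\ref{eq:B})} are attainable.
\end{lemma}

\begin{proof}
If $X$ is smooth and $Y_k\to0$ uniformly, then
\begin{equation}\label{eq:max}
\limsup_{k\to\infty}\,[X+Y_k]_{2/3}\leq
\max\Big\{[X]_{2/3},\ \limsup_{k\to\infty}\,[Y_k]_{2/3}\Big\}.
\end{equation}
Indeed, for points at distance at most $\rho$, the function $X$ contributes
at most $\|\nabla X\|_\infty\rho^{1/3}$ to the H\"older quotient. For the
other points, $Y_k$ contributes at most $2\|Y_k\|_\infty\rho^{-2/3}$. Let
first $k\to\infty$ and then $\rho\to0$.

Given $t$, $U$, and $\varepsilon$, choose an integer $L$ with
$c_a|t/L|^{1/3}<\varepsilon/2$. We construct $V^1,\ldots,V^L\in\cP$ such
that the functions
\[
X_\ell=\Sigma\big(U+V^1+\cdots+V^\ell+(1-\ell/L)\,tB\big)-\Sigma(U+tB)
\]
satisfy $\|X_\ell\|_\infty<\varepsilon/2$ and
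$[X_\ell]_{2/3}<\varepsilon/2$. This holds for $X_0=0$. Assume it for
$\ell-1$, and apply Lemma~\ref{lem:res} with $t/L$ in place of $t$ and with
the background $U+V^1+\cdots+V^{\ell-1}+(1-\ell/L)\,tB$. The choice
$V^\ell=V_k$ gives $X_\ell=X_{\ell-1}+Y_k$. By (\ref{eq:res}) and
(\ref{eq:max}), both strict inequalities persist if $k$ is large enough.
For $\ell=L$ they yield (\ref{eq:att}).
\end{proof}

The remaining steps cost nothing in $C^{2/3}$. For smooth $a$ on $\T^d$, let
\begin{equation}\label{eq:P}
P_a(x)=\sum_ia(x_i),
\end{equation}
and let $\cQ_p$ be the linear span of the products of $p$ such functions. As
$a$ may be constant, these spaces increase with $p$. The Laplace operator
maps $\cQ_p$ into itself, because $\Delta P_a=P_{\Delta a}$ and
$\nabla P_a\cdot\nabla P_b=P_{\nabla a\cdot\nabla b}$.

\begin{lemma}\label{lem:Q}
For every $p$, all functions in $\cQ_p$ are attainable.
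\end{lemma}

\begin{proof}
Since $P_a^2=2B+P_{a^2}$, all multiples of $P_a^2$ are attainable by
Lemmas~\ref{lem:closure} and~\ref{lem:B}. They span $\cQ_2$, which settles
$p\leq2$. Assume the assertion for some $p\geq2$. For $Q\in\cQ_{p-1}$,
smooth $a$ and $b$, and fixed $\rho>0$, set
\[
A_i(x)=\rho\,a(x_i)\,Q(x)-\frac1\rho\,P_b(x),\qquad
G_k(x)=\frac1k\sum_iA_i(x)\sin(kx_i^1).
\]
The function $G_k$ is the sum of a product of $Q$ with a function
(\ref{eq:P}) and a product of two functions (\ref{eq:P}). It thus lies in
$\cQ_p$, and $W_k=\Delta G_k$ is attainable. The $G_k$ are bounded in $C^1$
and tend uniformly to zero, so that $\|G_k\|_{2/3}\to0$ by
(\ref{eq:interp}). The functions
\[
W_k-\cR(G_k)=-|\nabla G_k|^2=-\sum_iA_i^2\cos^2(kx_i^1)+O(1/k)
\]
are uniformly bounded and tend weakly to
\[
-\frac12\sum_iA_i^2
=P_aP_b\,Q-\frac{\rho^2}{2}\,P_{a^2}\,Q^2-\frac{N}{2\rho^2}\,P_b^2.
\]
By Lemma~\ref{lem:closure}, this function is attainable. We remove its last
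term by adding a function in $\cQ_2$ and then let $\rho\to0$. The same lemma
shows that $P_aP_b\,Q$ is attainable. Every function in $\cQ_{p+1}$ is a sum
of such products.
\end{proof}

\begin{theorem}\label{thm:dense}
For every smooth symmetric function $S$ on $\T^m$, there are functions
$S_k\in\cS$ with $\|S_k-S\|_{2/3}\to0$. The ground states $\e^{S_k}$ can be
chosen to belong to pair potentials whose interaction $w$ is a finite linear
combination of the functions {\rm(\ref{eq:w})}.
\end{theorem}

\begin{proof}
The union of the $\cQ_p$ is an algebra that contains the constants. It
separates any two points of $\T^m$ that do not differ by a permutation of
the $x_i$. By the Stone--Weierstrass theorem, applied to the quotient space,
it is dense in the continuous symmetric functions. Lemmas~\ref{lem:closure}
and~\ref{lem:Q} thus show that every smooth symmetric function is
attainable. Apply (\ref{eq:att}) with $U=0$ and $W=\cR(S)$, and note that
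$\Sigma(W)$ differs from $S$ only by a constant.
\end{proof}

For $d\leq3$, the interactions in this theorem are central forces summed
over their periodic images. Indeed, a sum of at most three squares is
divisible by four only if all of them are even. The only points of $\Z^d$ of
length $2^k$ therefore lie on the coordinate axes. By the Poisson summation
formula, $w_k$ is the periodization of a rotationally symmetric, rapidly
decreasing function whose Fourier transform is supported in a thin shell
around the sphere of radius $2^k$.

Since the ground state determines the operator, the theorem carries over to
the operators themselves. We allow here an additional potential $U$, either
on $\T^m$ or on $\R^m$, such that for every $\varepsilon>0$ an estimate
\begin{equation}\label{eq:form}
\int|U|\,\phi^2\dx\leq\varepsilon\int|\nabla\phi|^2\dx
+C_\varepsilon\int\phi^2\dx,\qquad\phi\in H^1,
\end{equation}
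holds. Examples are $U=0$ and, by the Hardy inequality, the Coulomb
potential of the electronic Schr\"odinger equation on $\R^{3N}$. In the case
of $\R^m$, functions on the torus are extended periodically.

\begin{theorem}\label{thm:op}
For every smooth symmetric function $W$ on $\T^m$, there are pair potentials
$V_k$ with the following property. If $U$ satisfies {\rm(\ref{eq:form})} and
$\mu$ is sufficiently large, then the operators $-\Delta+U+V_k+\mu$ are
uniformly positive definite, and
\begin{equation}\label{eq:resolvent}
(-\Delta+U+V_k+\mu)^{-1}\;\to\;(-\Delta+U+W+\mu)^{-1}
\end{equation}
in the operator norm on $L_2$.
\end{theorem}

\begin{proof}
After adding a constant to $W$, we have $W=\cR(S)$ with $S=\Sigma(W)$. Let
$V_k=\cR(S_k)$, with the $S_k$ from Theorem~\ref{thm:dense}. Let
$A_S:H^1\to H^{-1}$ be the operator of the bilinear form
\[
\int\e^{2S}\big(\nabla\phi\cdot\nabla\psi+(U+\mu)\,\phi\psi\big)\dx,
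\]
and define $A_{S_k}$ in the same way. The $S_k$ are uniformly bounded. By
(\ref{eq:form}), the forms are therefore uniformly coercive on $H^1$ for
large $\mu$. As $S_k\to S$ uniformly, the $A_{S_k}$ tend to $A_S$ in norm,
and the same holds for their inverses. By (\ref{eq:gs}), the two sides of
(\ref{eq:resolvent}) are $\e^{S_k}A_{S_k}^{-1}\e^{S_k}$ and
$\e^SA_S^{-1}\e^S$.
\end{proof}

In particular, the isolated eigenvalues and their spectral projections
converge, and the unitary groups converge strongly. If $U$ is symmetric, all
operators commute with the permutations of the particles, and this holds in
each symmetry class. For fermions, not even the sign pattern of the ground
state imposes a restriction.

\begin{theorem}\label{thm:fermi}
Let $d\geq2$. Every real antisymmetric function $u\in L_2(\T^m)$ of norm one
is the $L_2$-limit of nondegenerate ground states of operators
{\rm(\ref{eq:H})} restricted to the antisymmetric functions.
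\end{theorem}

\begin{proof}
By Theorem~\ref{thm:op}, we may admit arbitrary smooth symmetric potentials.
Write $\mathcal{A}\phi=\sum_\pi\sign(\pi)\,\phi\circ\pi$, where $\pi$ runs
through the permutations of the particles.

The configurations with pairwise distinct $x_i$ form an open set of full
measure on which the permutations act freely. It is connected because
$d\geq2$. We can approximate $u$ by $\mathcal{A}\chi$, where $\chi$ is a
linear combination of the characteristic functions of finitely many small
closed cubes in this set, and the cubes and their permuted images are all
disjoint. Replacing a cube by its image under a transposition if necessary,
we can assume $\chi\geq0$. We join the cubes by polygonal arcs in the same
set that avoid the images of the cubes under all $\pi\neq\mathrm{id}$. Since
$m\geq4$, arcs in general position also avoid the images of the arcs under
these $\pi$. The union of cubes and arcs then has a connected open
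neighborhood $\Omega$ whose closure is disjoint from its images under all
$\pi\neq\mathrm{id}$. The function $\chi$ is an $L_2$-limit of smooth
functions $\phi\geq0$ that are positive exactly on $\Omega$. It therefore
suffices to treat $u=\mathcal{A}\phi$ with such a $\phi$.

Let $\Phi=\sum_\pi\phi\circ\pi$ and, for $\tau>0$,
$W_\tau=\Delta\Phi/(\Phi+\tau)$. By (\ref{eq:gs}), the quadratic form of
$-\Delta+W_\tau$ takes at $(\Phi+\tau)h$ the value
\[
\int(\Phi+\tau)^2\,|\nabla h|^2\dx.
\]
Inserting a fixed smooth antisymmetric $h$ that equals one on $\Omega$, one
sees that the lowest antisymmetric eigenvalue is at most $C\tau^2$. If
$(\Phi+\tau)h_\tau$ is any normalized real eigenfunction for it, then
\[
\int|\nabla h_\tau|^2\dx\leq C,\qquad
\int\Phi^2\,|\nabla h_\tau|^2\dx\leq C\tau^2.
\]
The $h_\tau$ are antisymmetric and thus have mean value zero. They are hence
bounded in $H^1$ and relatively compact in $L_2$. Every limit $h$ for
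$\tau\to0$ is antisymmetric and constant on the connected set $\Omega$.
Consequently $\Phi h$ is a multiple of $u$ of norm one. All normalized real
ground states thus approach $\pm u$. For small $\tau$, no two of them are
orthogonal, so that the eigenvalue is simple.
\end{proof}


\section{The persistence of the pair structure above the threshold}
\label{sec4}

We now need H\"older spaces of negative order as well. Let $\chi$ be a
smooth even function on $\R^m$ that equals one for $|\xi|\leq1$ and vanishes
for $|\xi|\geq2$. Let $J_j$, $j\geq0$, multiply the Fourier coefficients by
$\chi(2^{-j}\xi)$, and put $D_0=J_0$ and $D_j=J_j-J_{j-1}$. The spectrum of
a function is the set of frequencies with nonzero Fourier coefficient. For
$0<s<1$, the expression
\begin{equation}\label{eq:besov}
\sup_{j\geq0}\,2^{js}\|D_jf\|_\infty
\end{equation}
is equivalent to $\|f\|_s$. For all other noninteger $s$ we take it as the
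definition of the norm $\|f\|_s$ of $C^s$. For $1<s<2$, this is the space
$C^{1,s-1}$. The gradient maps $C^s$ boundedly to $C^{s-1}$, and
$(-\Delta)^{-1}$ maps the functions of mean value zero in $C^s$ boundedly to
$C^{s+2}$. Moreover,
\begin{align}
\|fg\|_s&\lesssim\|f\|_s\|g\|_t, && s<0<s+t,\label{eq:bony}\\
\|f\|_t&\leq\varepsilon\|f\|_{s'}+C_\varepsilon\|f\|_s,
&& s<t<s',\quad\varepsilon>0.\label{eq:absorb}
\end{align}
These facts can be found in \cite[Chapter~2]{BCD}.

We number the variables $x_i$ and $x_i-x_j$, $i<j$, by an index $e$ and
denote them by $T_ex$. The functions of $T_ex$ alone are those with spectrum
in $\Lambda_e=T_e^t\Z^d$. The projection $\Pi_e$ onto them is the average
over the translations that leave $T_ex$ unchanged. Different lattices
$\Lambda_e$ meet only at the origin. If $\bar f$ is the mean value of $f$,
then
\begin{equation}\label{eq:Pi}
\Pi f=\bar f+\sum_e(\Pi_ef-\bar f)
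\end{equation}
is therefore the projection onto the functions with spectrum in the union of
the $\Lambda_e$. It commutes with $\Delta$ and the $D_j$ and is bounded on
all spaces $C^s$. We write $f^\perp=f-\Pi f$. A smooth symmetric function
$f$ is a pair potential if and only if $f^\perp=0$.

In general, the product of two functions cannot be estimated by norms of
negative order. For functions of two different variables $T_ex$ it can,
because an inequality of the type (\ref{eq:conc}) then holds without
exception.

\begin{lemma}\label{lem:two}
Let $e\neq e'$, and let $f$ and $g$ be smooth functions with spectra in
$\Lambda_e$ and $\Lambda_{e'}$, respectively. Then, for $0<s<1/2$,
\begin{equation}\label{eq:two}
\|fg\|_{-2s}\lesssim\|f\|_{-s}\|g\|_{-s}.
\end{equation}
\end{lemma}

\begin{proof}
For $\xi\in\Lambda_e$ and $\xi'\in\Lambda_{e'}$ one has
$|\xi\cdot\xi'|\leq|\xi||\xi'|/\sqrt2$, the worst case being that of the
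variables $x_i$ and $x_i-x_j$. Hence
$|\xi+\xi'|\geq\max\{|\xi|,|\xi'|\}/\sqrt2$. With $p=\max\{j,j'\}$, the
spectrum of $(D_jf)(D_{j'}g)$ therefore lies in the ball
$|\xi|\leq2^{p+2}$ and, if $p\geq1$, outside the ball $|\xi|<2^{p-2}$. Only
the terms with $j,j'\leq\ell+3$ thus contribute to $D_\ell(fg)$, and
\[
\|D_\ell(fg)\|_\infty\lesssim
\sum_{j,j'\leq\ell+3}2^{(j+j')s}\,\|f\|_{-s}\|g\|_{-s}
\lesssim2^{2\ell s}\,\|f\|_{-s}\|g\|_{-s}.
\]
This is (\ref{eq:two}).
\end{proof}

We introduce the bilinear map
\begin{equation}\label{eq:bil}
\cB(f,g)=(-\Delta)^{-1}(\nabla f\cdot\nabla g)^\perp.
\end{equation}
By (\ref{eq:R}) and (\ref{eq:S}), a smooth symmetric function $S$ belongs to
$\cS$ if and only if
\begin{equation}\label{eq:fix}
S^\perp=\cB(S,S).
\end{equation}
The potentials no longer occur in this equation.

\begin{lemma}\label{lem:bil}
Let $2/3<\beta<1$. Then, for all smooth $f$ and $g$,
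\begin{equation}\label{eq:bilest}
\|\cB(f,g)\|_{2\beta}\lesssim\|f\|_\beta\|g\|_\beta
+\|f\|_\beta\|g^\perp\|_{4/3}+\|f^\perp\|_{4/3}\|g\|_\beta.
\end{equation}
\end{lemma}

\begin{proof}
We have to estimate $(\nabla f\cdot\nabla g)^\perp$ in $C^{2\beta-2}$, and
write
\[
\nabla f\cdot\nabla g=\sum_{e,e'}\nabla\Pi_ef\cdot\nabla\Pi_{e'}g
+\nabla f\cdot\nabla g^\perp+\nabla f^\perp\cdot\nabla\Pi g.
\]
The terms with $e=e'$ are functions of $T_ex$ and are annihilated by
$I-\Pi$. Those with $e\neq e'$ are estimated componentwise by
Lemma~\ref{lem:two} with $s=1-\beta$. Since $(\beta-1)+1/3>0$, the
inequality (\ref{eq:bony}) bounds the last two terms in $C^{\beta-1}$, and
therefore also in $C^{2\beta-2}$.
\end{proof}

\begin{theorem}\label{thm:factor}
Let $2/3<\beta<1$, and let $u=\e^S$ be the ground state of an operator
{\rm(\ref{eq:H})}, with $\|S\|_\beta\leq M$. Then $u$ splits into the factor
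$\exp(\Pi S)$, which is a product {\rm(\ref{eq:prod})}, and the factor
$\exp(S^\perp)$, where
\begin{equation}\label{eq:apriori}
\|S^\perp\|_{2\beta}\leq C.
\end{equation}
The constant depends only on $N$, $d$, $\beta$, and $M$, and not on the
potentials.
\end{theorem}

\begin{proof}
By (\ref{eq:fix}) and (\ref{eq:bilest}),
$\|S^\perp\|_{2\beta}\lesssim M^2+M\|S^\perp\|_{4/3}$. Because
$\beta<4/3<2\beta$, the inequality (\ref{eq:absorb}) gives
\[
\|S^\perp\|_{4/3}\leq\varepsilon\|S^\perp\|_{2\beta}+C_\varepsilon M.
\]
All norms are finite since $S$ is smooth. For small $\varepsilon$, the first
term can therefore be absorbed into the left-hand side.
\end{proof}

The exponent in Theorem~\ref{thm:dense} can thus not be raised.

\begin{theorem}\label{thm:closed}
Let $\beta>2/3$. If a smooth function $S$ is the limit in $C^\beta$ of
functions $S_k\in\cS$, then $\e^S$ is itself the ground state of an operator
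{\rm(\ref{eq:H})}.
\end{theorem}

\begin{proof}
We may assume $\beta<1$. The $S_k^\perp$ are bounded in $C^{2\beta}$ by
Theorem~\ref{thm:factor} and tend to $S^\perp$ in $C^\beta$. By
(\ref{eq:absorb}), they converge in $C^{4/3}$. Lemma~\ref{lem:bil} then
shows $\cB(S_k,S_k)\to\cB(S,S)$. The symmetric function $S$ therefore
satisfies (\ref{eq:fix}).
\end{proof}

This is a real restriction. For example,
$S=t\sum_{i<j}\cos(x_i^1+x_j^1)$ satisfies $S^\perp=S$. For small $t\neq0$
it violates (\ref{eq:fix}), whose right-hand side is quadratic in $t$. The
function $\e^S$ is then a limit of ground states in $C^{2/3}$, but in no
H\"older space of higher order.


\section{On the approximation by products of orbitals and geminals}
\label{sec5}

For $0<\beta<1$, $M>0$, and $K\geq1$, the worst-case error from the
introduction is
\begin{equation}\label{eq:eK}
e_K(\beta,M)=\sup_{S\in\cS,\ \|S\|_\beta\leq M}\;\inf_{u_K}\,
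\|\e^S-u_K\|_\infty,
\end{equation}
where $u_K$ runs through the sums of $K$ products (\ref{eq:prod}) with
arbitrary continuous, complex-valued factors. In this section the constants
may also depend on $M$.

At and below the threshold, Theorem~\ref{thm:dense} reduces the problem to a
count of parameters of a standard kind. We use Warren's theorem
\cite[Theorem~3]{Warren}: $p$ real polynomials of degree at most $D$ in
$k\leq p$ real variables realize at most $(4\e Dp/k)^k$ sign patterns in
$\{-1,1\}^p$.

\begin{theorem}\label{thm:slow}
Let $0<\beta\leq2/3$ and $M>0$. There are positive constants $c$ and $C$
such that, for all $K\geq1$,
\begin{equation}\label{eq:slow2}
c\,K^{-\beta/(m-d)}\leq e_K(\beta,M)\leq C\,K^{-\beta/(m-d)}.
\end{equation}
\end{theorem}

\begin{proof}
Piecewise multilinear interpolation in the variables $x_2,\ldots,x_N$, on a
grid of width $2\pi/q$, yields a sum of $q^{m-d}$ products of orbitals. Its
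error is at most $Cq^{-\beta}$, which proves the upper bound.

For the lower bound, consider the grid of width $2\pi/q$ through the origin
of $\T^m$. Its points $z$ fall into $p\geq q^m/N!$ orbits under the
permutations of the particles. Let $\sigma(z)=\pm1$ be constant on these
orbits and otherwise arbitrary. Let $\theta$ be a fixed smooth function that
equals one near zero and vanishes for arguments greater than one. The
function
\[
x\mapsto c_0\,q^{-\beta}\sum_z\sigma(z)\,\theta\big(q\dist(x,z)\big)
\]
is smooth and symmetric. By (\ref{eq:interp}), its norm in $C^\beta$ is at
most $M/2$ for some $c_0>0$ independent of $q$ and $\sigma$.
Theorem~\ref{thm:dense} provides an $S\in\cS$ with $\|S\|_\beta\leq M$ and
$\sigma(z)S(z)\geq c_0q^{-\beta}/2$ for all $z$. With $c_1=\e^{-M}c_0/2$,
this implies
\[
\sigma(z)\big(\e^{S(z)}-1\big)\geq c_1q^{-\beta}.
\]
Suppose that $e_K(\beta,M)<c_1q^{-\beta}$. The numbers
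$\operatorname{Re}u_K(z)-1$, taken at one point of each orbit, then realize
all $2^p$ sign patterns. They are polynomials of degree $D=N(N+1)/2$ in the
real and imaginary parts of the values of the factors on the grid in $\T^d$,
that is, in $k=2KDq^d$ real variables. By Warren's theorem, either $k>p$ or
$2^{p/k}\leq4\e D\,p/k$. In both cases $p/k$ is bounded in terms of $D$.
Hence $K\geq c_2q^{m-d}$. For the smallest $q$ with $c_2q^{m-d}>K$ we must
therefore have $e_K(\beta,M)\geq c_1q^{-\beta}$, which is the lower bound.
\end{proof}

Above the threshold, fixed linear spaces suffice. They consist of traces in
the sense of \cite{Y20,Y22}. Split the vectors $\omega\in\Z^n$ into their
parts $\omega_e\in\Z^d$. For $L\geq1$, let $X_L$ be the space of the
functions $F(Tx)$, where $F$ is a complex trigonometric polynomial on $\T^n$
with spectrum in the hyperbolic cross
\begin{equation}\label{eq:cross}
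\prod_e\big(1+|\omega_e|\big)\leq L.
\end{equation}
For every $p>d$,
\begin{equation}\label{eq:dim}
\dim X_L\leq L^p\sum_{\omega\in\Z^n}\prod_e\big(1+|\omega_e|\big)^{-p}
\lesssim L^p.
\end{equation}
In the following proof, the high frequencies of $S^\perp$ are recovered from
the rest of $S$ by a contraction. A splitting of this type is used for the
linear Schr\"odinger equation in \cite{SY}.

\begin{theorem}\label{thm:fast}
Let $2/3<\beta<1$ and $0<\gamma<\beta-2/3$. There is a constant $C$,
depending only on $N$, $d$, $\beta$, $\gamma$, and $M$, such that
\begin{equation}\label{eq:fast2}
\inf_{\phi\in X_L}\|\e^S-\phi\|_\infty\leq C\,L^{-\gamma},\qquad L\geq1,
\end{equation}
for every ground state $\e^S$ of an operator {\rm(\ref{eq:H})} with
$\|S\|_\beta\leq M$. In particular, $e_K(\beta,M)=O(K^{-r})$ for every
$r<(\beta-2/3)/d$.
\end{theorem}

\begin{proof}
Fix $\alpha$ with $2/3<\alpha<\beta-\gamma$, and put
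\[
\|f\|_*=\|\Pi f\|_\alpha+\|f^\perp\|_{4/3}.
\]
Let $\lambda=2^\ell$, with an integer $\ell\geq0$ to be chosen, and let
$\cB_\ell=(I-J_\ell)\cB$. We have $\Pi\cB_\ell=0$, and by (\ref{eq:besov})
the operator $I-J_\ell$ maps $C^{2\alpha}$ to $C^{4/3}$ with norm
$\lesssim\lambda^{4/3-2\alpha}$. Lemma~\ref{lem:bil}, with $\alpha$ in place
of $\beta$, therefore gives
\begin{equation}\label{eq:kappa}
\|\cB_\ell(f,g)\|_*\leq\kappa\,\|f\|_*\|g\|_*,\qquad
\kappa=C\lambda^{4/3-2\alpha},
\end{equation}
where $\kappa\to0$ as $\ell\to\infty$. Equation (\ref{eq:fix}) implies
\begin{equation}\label{eq:Z}
S=Z+\cB_\ell(S,S),\qquad Z=J_\ell S+\sum_{j>\ell}\sum_eD_j\Pi_eS.
\end{equation}

To keep track of the spectra, we use the sets
\[
\Gamma(L)=\Big\{T^t\omega\,\Big|\,\omega\in\Z^n,\
\prod_e\big(1+|\omega_e|/\lambda\big)\leq L\Big\},
\]
which satisfy $\Gamma(L)+\Gamma(L')\subseteq\Gamma(LL')$. For smooth $f$,
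let $\cN(f)$ be the infimum of the sums $\sum_\nu L_\nu^\gamma\|f_\nu\|_*$
over all representations $f=\sum_\nu f_\nu$, convergent in this norm, by
trigonometric polynomials $f_\nu$ with spectrum in $\Gamma(L_\nu)$,
$L_\nu\geq1$. Then $\cN$ is subadditive and $\|f\|_*\leq\cN(f)$. The
spectrum of $\cB_\ell(f,g)$ lies in the sum of the spectra of $f$ and $g$.
Multiplying out two representations, one obtains from (\ref{eq:kappa})
\begin{equation}\label{eq:NB}
\cN\big(\cB_\ell(f,g)\big)\leq\kappa\,\cN(f)\,\cN(g).
\end{equation}

We next estimate $Z$. By Theorem~\ref{thm:factor},
$\|J_\ell S\|_*\lesssim\|S\|_*\leq C$. The spectrum of $J_\ell S$ lies in
the ball $|\xi|\leq2\lambda$. This ball lies in $\Gamma(3^N)$, as one sees
by using only the parts of $\omega$ that belong to the variables $x_i$. For
$j>\ell$, the function $D_j\Pi_eS$ has its spectrum in
$\Gamma(2^{j-\ell+2})$, and
\[
\|D_j\Pi_eS\|_*=\|D_j\Pi_eS\|_\alpha\lesssim2^{-j(\beta-\alpha)}M
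\leq2^{-(j-\ell)(\beta-\alpha)}M.
\]
Since $\gamma<\beta-\alpha$, there is thus a constant $A$, independent of
$\ell$ and $S$, with $\cN(Z)\leq A$ and $\|S\|_*\leq A$. We now fix $\ell$
so that $\kappa\leq1/(8A)$.

Define smooth functions $S_0=0$ and $S_{k+1}=Z+\cB_\ell(S_k,S_k)$. By
(\ref{eq:NB}) and induction, $\cN(S_k)\leq2A$. By (\ref{eq:kappa}) and
(\ref{eq:Z}),
\[
\|S-S_{k+1}\|_*\leq\kappa\,\big(\|S\|_*+\|S_k\|_*\big)\,\|S-S_k\|_*
\leq\frac38\,\|S-S_k\|_*,
\]
so that $S_k\to S$ uniformly. Let $\cN_\infty$ be defined like $\cN$, but
with the maximum norm. Then $\cN_\infty\leq C\cN$ and
$\cN_\infty(fg)\leq\cN_\infty(f)\,\cN_\infty(g)$. The exponential series
shows $\cN_\infty(\e^{S_k})\leq\e^{2CA}$. If one omits from a representation
of $\e^{S_k}$ all terms with $L_\nu>L$, what remains is a trigonometric
polynomial with spectrum in the finite set $\Gamma(L)$. The distance of
$\e^{S_k}$ from these polynomials in the maximum norm is therefore at most
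$\e^{2CA}L^{-\gamma}$. The same holds for the limit $\e^S$. The polynomials
belong to $X_{L'}$ with $L'=\lambda^{n/d}L$. This proves (\ref{eq:fast2})
for $L\geq\lambda^{n/d}$, and after enlarging $C$ for all $L\geq1$.

Finally, $X_L$ has a basis of functions $\exp(\mathrm{i}\,\xi\cdot x)$, each
of which is a product (\ref{eq:prod}). By (\ref{eq:dim}) and
(\ref{eq:fast2}), $e_K(\beta,M)=O(K^{-\gamma/p})$, where $\gamma$ and $p$
can be taken arbitrarily close to $\beta-2/3$ and $d$.
\end{proof}

As the constant in (\ref{eq:fast2}) does not involve the potentials, the
estimate extends to all uniform limits of the ground states considered
there, however singular the potentials become in the limit.


\end{document}
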